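# Phaseless Sets: Sharp Error Rates for Infinite-Horizon Forecasting with Selected Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how quickly the infinite-horizon forecasting error of an oscillator can decay when its initial state is random and $n$ noisy linear measurements are selected adaptively in a bounded time window. The Cramér–Rao lower bound (CRLB) along a fixed trajectory suggests the rate $1/n$. We prove that this rate is never attained: every smooth dissipative system in $\mathbb R^M$ with a stable limit cycle has risk at least $c\log n/n$. For structurally stable systems whose attractors are cycles, the risk is $n^{-\alpha/2+o(1)}$, where $\alpha\in(0,2]$ is the infimum of escape rate divided by largest Lyapunov exponent over the unstable invariant measures. This holds for every such system under the worst-horizon loss, and for almost every system in an explicit family of perturbations under the time-averaged loss. For the Van der Pol oscillator we find the exact order of the risk. It changes at $\mu=2$, beyond which the benefit of selecting measurements grows sublinearly in the number of collapsing dimensions.

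## 1 INTRODUCTION

Experimental design is often guided by the Fisher information. Naumer and Kamalabadi (2023) applied this principle to forecasting differential equations whose trajectories collapse onto low-dimensional sets. For a limit cycle, the distant future depends only on the asymptotic phase of the present state. They selected linear measurements to minimize the resulting CRLB. On a Van der Pol oscillator with additional stable coordinates, they observed an improvement over random measurements that is linear in the dimension.

That calculation concerns one trajectory, and the phase map behind it is undefined at the origin. Such *phaseless* points are topologically unavoidable (Winfree, 1974; Guckenheimer, 1975), although they typically have probability zero. We ask whether they can be ignored: **what is the smallest infinite-horizon error that can actually be achieved from a random initial state?**

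The closest earlier work concerns sensitivity to perturbations. Grebogi et al. (1983) related final-state uncertainty to the codimension of basin boundaries. Kantz and Grassberger (1985) and Hunt et al. (1996) proposed dimension formulas for chaotic saddles in terms of escape rates and Lyapunov exponents. Rigorous counterparts include the dimension of surface horseshoes (McCluskey and Manning, 1983) and variational formulas for escape rates (Bowen and Ruelle, 1975; Demers et al., 2012). In estimation, Hen and Merhav (2004) showed that Cramér–Rao bounds can be unattainable for the initial state of a chaotic sequence.

For oscillators, Mauroy and Mezić (2015) related the mean phase uncertainty to the box codimension of the phaseless set, when that set is a normally hyperbolic repeller of codimension at most one. Codimension cannot answer our question. The Van der Pol phaseless set is a single point for every $\mu$, yet we find that its forecasting exponent varies continuously with $\mu$. We know of no earlier determination of this risk.

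The error turns out to be dominated by trajectories that are slow to collapse. We bound their contribution from below with the vortex energy of Bethuel et al. (1994). To find its exponent, we show that the determinant of the Fisher information is supermultiplicative along transients, up to a small damping. This adapts the cotangent description of transversality due to Mañé (1977), and allows the use of Yomdin's (1987) volume estimate. Our perturbation argument follows the prevalence method of Hunt et al. (1992).

### Contributions

- We prove the lower bound $c\log n/n$ for all adaptive policies and all forecasts, with no hyperbolicity assumption away from the cycle.
- We identify the risk exponent for structurally stable systems in every dimension. Chaotic saddles, unequal expansion rates and connections between saddles are allowed.
- We determine the Van der Pol risks of optimal and random measurements, up to constants independent of the dimension.

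## 2 PROBLEM FORMULATION

**System Model.** Consider
$$\dot x=f(x),\qquad y_i=\langle u_i,x_{\tau_i}+\xi_i\rangle,\quad i=1,\dots,n,$$
where $f$ is a known $C^\infty$ field on $\mathbb R^M$ with flow $\varphi^t$. We assume dissipativity: a compact invariant set attracts every bounded set. The prior $\Pi$ of $x_0$ has a bounded, compactly supported density, which is bounded away from zero on an open ball $O$ containing this invariant set.

Let $X$ be the closure of the forward orbit of $\operatorname{supp}\Pi$. It is compact, and all dynamical hypotheses refer to $X$. We cut off $f$ smoothly outside a large ball containing $X$. Then $f$ has a global Lipschitz constant $L$, and $|\varphi^t(x)-x|$ is uniformly bounded. Write $F=\varphi^1$.

A *limit cycle* is a nonconstant periodic orbit $\Gamma$ whose nontrivial Floquet multipliers lie in the open unit disc. Its basin $B$ carries a smooth asymptotic phase $\theta$, with $\theta\circ\varphi^t=\theta+\omega t \pmod{2\pi}$ and $\omega>0$. Set $\psi=e^{\mathrm i\theta}$ on $B$ and $\psi=0$ elsewhere.

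**Measurement Family.** The times $0\le\tau_1\le\dots\le\tau_n\le T$ are prescribed, and $T$ is fixed unless stated otherwise. The $\xi_i$ are independent $N(0,I)$ vectors. A policy chooses each unit vector $u_i$ from past data and independent randomness. The *random policy* draws the $u_i$ independently and uniformly from the sphere.

**Forecasting Objective.** A forecast is a path $(\hat x_t)_{t\ge0}$ computed from the data. Define
$$\|z\|_{\rm av}^2=\limsup_{S\to\infty}\frac1S\int_0^S|z_t|^2dt,\qquad \|z\|_{\sup}=\sup_{t\ge0}|z_t|.$$

**Problem 1 (Average Cost Forecasting).** Determine the order of
$$R_n=\inf_{\text{policy, forecast}}\ \mathbb E\,\|\hat x-x\|_{\rm av}^2 .$$

This is the average cost problem of Naumer and Kamalabadi (2023), with the actual error in place of the CRLB. We write $R_n^{\sup}$ for the worst-horizon version, and add a tilde when the policy is required to be the random one. Thus $R_n$ is the smallest of the four risks and $\tilde R_n^{\sup}$ is the largest. The two distances between the trajectories from $x$ and $y$ are denoted $d_{\rm av}(x,y)$ and $d_{\sup}(x,y)$.

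**Structural Stability.** The exponent formula uses Axiom A and strong transversality.

> **(S)** The nonwandering set is a finite disjoint union of hyperbolic basic sets, with equilibria allowed. The stable and unstable manifolds of its orbits meet transversally. Every attracting basic set is a limit cycle.

Call an ergodic $F$-invariant probability measure $\nu$ on $X$ *unstable* if it is not carried by a limit cycle. Let $h(\nu)$ be its entropy, $\lambda_1(\nu)\ge\dots\ge\lambda_M(\nu)$ its Lyapunov exponents, and $\Lambda(\nu)$ the sum of the positive ones. Define
$$\kappa(\nu)=\Lambda(\nu)-h(\nu),\qquad \alpha=\inf_{\nu\text{ unstable}}\frac{\kappa(\nu)}{\lambda_1(\nu)}. \tag{1}$$

| Basic set | Infimum of $\kappa/\lambda_1$ |
|---|---|
| Planar unstable focus | $2$ |
| Planar unstable node | $1+\lambda_2/\lambda_1$ |
| Equilibrium or periodic orbit with one unstable direction | $1$ |
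| Horseshoe with one unstable direction | $1-\sup_\nu h/\lambda_1$ |

*Table 1: Contributions of common invariant sets to $\alpha$.*

## 3 FORECASTING RATES

Section 3.1 gives the universal obstruction, and Section 3.2 computes the exponent. The intermediate lemmas are stated here and proved in Appendix B.

### 3.1 A Topological Lower Bound

No policy can reliably separate initial states at distance of order $n^{-1/2}$.

**Lemma 3.1** (Proof: See Appendix B.1). *Let $\mathfrak m$ be a measure on pairs with $|x-y|\le e^{-LT}n^{-1/2}$, both of whose marginals are at most $\Pi$. Then*
$$R_n\ge\frac1{16}\int d_{\rm av}^2\,d\mathfrak m,\qquad R_n^{\sup}\ge\frac1{16}\int d_{\sup}^2\,d\mathfrak m.$$
*For the random policy, distances up to $e^{-LT}(M/n)^{1/2}$ are allowed. For each limit cycle, $d_{\rm av}(x,y)\ge c|\psi(x)-\psi(y)|$.*

The phase winds once around $\Gamma$, so it is singular on every disc spanning $\Gamma$. Each such disc contributes at least the logarithmic energy of a vortex.

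**Theorem 3.2** (Proof: See Appendix B.2). *If the system has a limit cycle, then $R_n\ge c\log n/n$ for some $c>0$ and all large $n$. Assumption (S) is not required.*

Theorem 5.1 shows that this order is attained.

### 3.2 Fisher Information Along Transients

Assume (S), and let $\chi>0$ be a common hyperbolicity rate of the basic sets. Every unstable measure has $\lambda_1\ge\chi$. For $\eta\ge0$ and integers $t\ge1$, put
$$G_t^\eta(x)=\sum_{j=0}^{t-1}e^{-2\eta j}[dF^j_x]^\top[dF^j_x],\qquad J_t^\eta=(\det G_t^\eta)^{1/2},\qquad J_t=J_t^0 .$$
The matrix $G_t^0$ is the Fisher information of $t$ full observations. The damping $\eta$ handles the neutral direction of the flow.

**Lemma 3.3** (Proof: See Appendix B.3). *For $0<\eta<\chi$ there is $c_\eta>0$ such that*
$$J^\eta_{t+k}(x)\ge c_\eta\, J^\eta_t(x)\,J^\eta_k(F^tx)\qquad(x\in X,\ t,k\ge1).$$

The amplification of an initial error is measured by
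$$\ell_t(x)=\sup_{z\ne0}\frac{|\varphi^t(x+z)-\varphi^t(x)|}{|z|},\qquad \ell=\sup_{t\ge0}\ell_t .$$
Let $N$ be a union of small open tubes around the limit cycles, with closures in their basins and smooth boundaries that $f$ crosses strictly inward. Define the surviving states and the Bowen balls by
$$S_t=\{x\in X:F^jx\notin N\text{ for }0\le j<t\},$$
$$B_t(p,\delta)=\{x:|F^jx-F^jp|<\delta\text{ for }0\le j<t\}.$$

**Lemma 3.4** (Proof: See Appendix B.4). *Let $0\le s<\alpha$ and $\beta=\chi\min(1,\alpha-s)$. For each $\epsilon>0$ there are $\delta,C>0$ such that*
$$\int_{B_t(p,\delta)\cap S_{t+k}}J_t(x)\,\ell_k(F^tx)^s\,dx\le Ce^{\epsilon(t+k)-\beta k}\qquad(p\in X,\ t,k\ge1).$$

**Corollary 3.5** (Proof: See Appendix B.4). *We have $\alpha>0$, the volume of $S_t$ decays exponentially, and $\int_X\ell^s<\infty$ for $0<s<\alpha$.*

Two trajectories may separate during a transient and still arrive with the same phase. The time-averaged loss does not see this separation. To exclude systematic cancellation, we perturb the speed of the flow slightly.

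Fix $b\in C_c^\infty(0,1)$ with integral one. For $a$ in a small ball about the origin of $\mathbb R^M$, set
$$f_a(\varphi^r(y))=\frac{f(\varphi^r(y))}{1+b(r)\langle a,y\rangle}\qquad(y\in\partial N,\ 0<r<1),$$
and $f_a=f$ elsewhere. This field has the same oriented orbits as $f$ and agrees with $f$ near the nonwandering set. It therefore satisfies (S) with the same $\alpha$.

**Theorem 3.6** (Proof: See Appendix B.5). *Assume (S), and allow $T=o(\log n)$. Then $0<\alpha\le2$ and*
$$R_n^{\sup}=n^{-\alpha/2+o(1)}.$$
*For Lebesgue-almost every $a$, the system $f_a$ also satisfies*
$$R_n=n^{-\alpha/2+o(1)}.$$
*The upper bounds hold for every $a$ and are achieved by the random policy.*

## 4 STATE ESTIMATION

A moment estimator suffices for the upper bounds. Choose $\delta_0>0$ with $e^{L\delta_0}\le3/2$. Some interval $[\tau,\tau+\delta_0]$, with $0\le\tau\le T$, contains $n'\ge n/(1+T/\delta_0)$ measurement times. Summing over these times, form
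$$Z=\frac M{n'}\sum_i u_iy_i,\qquad \Psi=\frac1{n'}\sum_i\varphi^{\tau_i-\tau}.$$
Estimate $x_\tau$ by $\Psi^{-1}(Z)$ and flow back to time zero. Project onto a closed ball containing $X$ and $\operatorname{supp}f$, and use the trajectory of the resulting point as the forecast.

**Lemma 4.1** (Proof: See Appendix C.1). *With $v_n=(1+T)e^{2LT}/n$,*
$$\tilde R_n^{\sup}\le C\int\min(1,v_n\ell^2)\,d\Pi .$$

When $\alpha<2$, the restriction on the window in Theorem 3.6 has the correct order, as the next statement shows.

**Corollary 4.2** (Proof: See Appendix C.1). *Assume (S). If $\tau_i=iT/n$ and $T=K\log n$ for a sufficiently large constant $K$, then $\tilde R_n\le C\log n/n$.*

## 5 RESULTS FOR THE VAN DER POL OSCILLATOR

We return to the family in which Naumer and Kamalabadi (2023) studied the dependence on dimension:
$$\dot x_{(1)}=x_{(2)},\qquad \dot x_{(2)}=\mu(1-x_{(1)}^2)x_{(2)}-x_{(1)},\qquad \dot x_{(i)}=-x_{(i)}\quad(3\le i\le M).$$
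The prior is the product of a planar prior as in Section 2 and any law on $[-1,1]^{M-2}$. For $s\ge2$, define
$$r_\mu(s)=\begin{cases}s^{-1}\log s,&0<\mu<2,\\ s^{-1}\log^3s,&\mu=2,\\ s^{-\mu/(\mu+\sqrt{\mu^2-4})},&\mu>2.\end{cases}$$

**Theorem 5.1** (Proof: See Appendix C.2). *For all $M\ge2$ and $n\ge2M$,*
$$R_n\asymp r_\mu(n),\qquad \tilde R_n\asymp r_\mu(n/M).$$
*The constants depend only on $\mu$, $T$ and the planar prior. No perturbation of the field is needed.*

For $\mu\le2$ and $n\ge M^2$, the gain $\tilde R_n/R_n$ has order $M$, as the CRLB suggests. For $\mu>2$,
$$\tilde R_n/R_n\asymp M^{\mu/(\mu+\sqrt{\mu^2-4})}.$$
The exponent is about $0.549$ at $\mu=3.5$ and tends to $1/2$ as $\mu\to\infty$. Selection still saves a factor of order $M$ in the number of measurements, but this saving yields a smaller reduction in error.

## 6 CONCLUSION

When the initial state is random, the error of infinite-horizon forecasting is governed by the dynamics near the phaseless set. Topology forces a logarithmic loss, and unequal expansion or transient chaos can force the polynomial loss given by (1).

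All results here assume Gaussian noise. Theorem 3.6 leaves subpolynomial factors undetermined, and does not characterize the exceptional parameters for the time-averaged loss.

# APPENDIX

Appendix A states the external results used. Appendices B and C contain the proofs. Constants $c,C>0$ may change between lines, and $|E|$ is the volume of a set $E$.

## A CITED RESULTS

In addition to Oseledets' theorem and standard stable manifold theory, we use the following. A set is $(t,\delta)$-separated if none of its points lies in the Bowen ball of another.

**(A1) Vortex energy** (Bethuel et al., 1994, Chapter V). If $W\in H^1(\{|\zeta|<2\};\mathbb C)$, with $\zeta\in\mathbb C$, equals $\zeta/|\zeta|$ on the boundary, then for small $\sigma$,
$$\int|\nabla W|^2+\sigma^{-2}(1-|W|^2)^2\ge2\pi\log(1/\sigma)-C.$$

**(A2) Escape** (Bowen and Ruelle, 1975). On a non-attracting hyperbolic basic set of a $C^2$ flow, $\inf_\nu\kappa(\nu)>0$. For equilibria this is immediate. It applies to $F$-invariant measures because averaging over one unit of time preserves entropy and exponents.

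**(A3) Subadditive variational principle** (Cao et al., 2008). Let $w_k>0$ be continuous on $X$, with $|\log w_k|\le Ck$ and $w_{t+k}\le w_t\cdot(w_k\circ F^t)$. For each $\delta>0$,
$$\limsup_k\frac1k\log\sup_E\sum_{q\in E}w_k(q)\le\sup_{\nu\text{ ergodic}}\Big(h(\nu)+\lim_k\frac1k\int\log w_k\,d\nu\Big),$$
where $E$ ranges over the $(k,\delta)$-separated subsets of $X$.

**(A4) Reparametrization** (Yomdin, 1987; see Buzzi, 1997). For a $C^\infty$ map $F$ of a compact $M$-manifold and $\eta>0$, there are $\delta,C$ with the following property. Every $B_t(p,\delta)$ is covered by the images of at most $Ce^{\eta t}$ $C^1$ maps $g$ on $[0,1]^M$ satisfying $\|d(F^j\circ g)\|\le1$ for $0\le j<t$.

Our $F$ is the identity outside a ball, so it can be viewed on a flat torus. Since
$$J_t(g)\,|\det dg|=\det\Big(\sum_{j<t}d(F^j\circ g)^\top d(F^j\circ g)\Big)^{1/2}\le t^{M/2},$$
for every $\eta>0$ there are $\delta,C$ such that
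$$\int_{B_t(p,2\delta)}J_t\le Ce^{\eta t}\qquad\text{for all }p,t. \tag{2}$$

**(A5) Entropy** (Katok, 1980). For ergodic $\nu$ and $\epsilon>0$ there is $\delta>0$ such that, for all large $t$, every set of $\nu$-measure above $1/2$ contains a $(t,\delta)$-separated set with at least $e^{(h(\nu)-\epsilon)t}$ points.

**(A6) Linearization** (Hartman, 1960). Near a hyperbolic source, the flow of a $C^2$ field is $C^1$-conjugate to its linearization.

## B PROOFS FOR SECTION 3

### B.1 Proof of Lemma 3.1

Let $P_x$ be the law of the data given $x_0=x$. The chain rule for relative entropy gives
$$\mathrm{KL}(P_x\|P_y)=\frac12\sum_i\mathbb E_x\langle u_i,\varphi^{\tau_i}(x)-\varphi^{\tau_i}(y)\rangle^2\le\frac n2e^{2LT}|x-y|^2 .$$
For the random policy the bound is divided by $M$. In both cases $\mathrm{KL}\le1/2$ on the support of $\mathfrak m$. Hence $\int\min(dP_x,dP_y)\ge\frac12e^{-1/2}\ge\frac14$ (Tsybakov, 2009, Lemma 2.6).

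By the triangle inequality, the losses of one forecast against the two trajectories sum to at least $d(x,y)^2/2$, for either distance $d$. The two conditional risks therefore sum to at least $d(x,y)^2/8$. Integrating against $\mathfrak m$ proves the risk bounds.

Finally, take a Lipschitz function $g$ supported in $B$ and equal to $\psi$ near $\Gamma$. Then $e^{-\mathrm i\omega t}g(\varphi^t(x))\to\psi(x)$ for every $x$. Thus
$$|\psi(x)-\psi(y)|\le C\liminf_{t\to\infty}|\varphi^t(x)-\varphi^t(y)|\le Cd_{\rm av}(x,y).\qquad\square$$

### B.2 Proof of Theorem 3.2

Choose an open ball $O'\supset\Gamma$ with closure in $O$. Put $\sigma=e^{-LT}n^{-1/2}$ and
$$\Omega=\sup_{|z|\le\sigma}\int_{O'}|\psi(x+z)-\psi(x)|^2dx .$$
Lemma 3.1, applied to the pairs $(x,x+z)$, gives $R_n\ge c\Omega$ for large $n$. It remains to show that $\Omega\ge c\sigma^2\log(1/\sigma)$.

*Case 1: $|O'\setminus B|>0$.* By Fubini's theorem, there is $z_0$ for which $Y=\{x\in O'\cap B:x+z_0\in O'\setminus B\}$ has positive volume. For $x\in Y$, divide $[x,x+z_0]\subset O'$ into $k=\lceil|z_0|/\sigma\rceil$ equal steps. One step goes from $B$ to its complement and changes $\psi$ by modulus one. Hence $|Y|\le k\Omega$, which gives the stronger bound $\Omega\ge c\sigma$.

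*Case 2: $|\psi|=1$ almost everywhere on $O'$.* Let $w=\psi*\rho_\sigma$, where $\rho_\sigma$ is a standard mollifier of radius $\sigma$. Then $0\le1-|w|^2\le2|w-\psi|$ almost everywhere on $O'$. The quantities $w(x)-\psi(x)$ and $\nabla w(x)$ are the integrals of $\psi(x-z)-\psi(x)$ against $\rho_\sigma$ and $\nabla\rho_\sigma$. Cauchy–Schwarz gives
$$\int_{O'}\mathcal E\le C\sigma^{-2}\Omega,\qquad \mathcal E:=|\nabla w|^2+\sigma^{-2}(1-|w|^2)^2. \tag{3}$$

Since $O'$ is convex, there is a smooth map $\Phi:\{|\zeta|\le2\}\to O'$ such that, for $|\zeta|\ge1$, $\Phi(\zeta)$ is the point of $\Gamma$ with phase $\arg\zeta$. Let $g$ be a smooth cutoff equal to one on the unit disc and zero on $|\zeta|=2$. For $z$ in a small fixed ball about $0\in\mathbb R^M$, set
$$W_z=g\cdot w(\Phi+gz)+(1-g)\cdot\psi(\Phi+gz).$$
This has the boundary values required by (A1).

On $1\le|\zeta|\le2$, the argument $\Phi+gz$ lies near $\Gamma$. There $\psi$ is smooth, $|w-\psi|\le C\sigma$ and $|\nabla w|\le C$, so this annulus has bounded energy. Therefore
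$$\int_{|\zeta|\le1}\mathcal E(\Phi(\zeta)+z)\,d\zeta\ge c\log(1/\sigma)-C.$$
Integrating over $z$ bounds the left side by $C\int_{O'}\mathcal E$. Now apply (3). $\square$

### B.3 Proof of Lemma 3.3

The following lemma is the only place where transversality is used.

**Lemma B.1.** *Let $0<\eta<\chi$, $x\in X$ and $A_j=dF_{F^jx}$. If $p_0,\dots,p_t\in\mathbb R^M$ and $p_0=p_t=0$, then*
$$\max_j|p_j|\le C_\eta\max_{0\le j<t}|p_j-e^{-\eta}A_j^\top p_{j+1}|,$$
*with $C_\eta$ independent of $x$ and $t$.*

*Proof.* Otherwise there are examples with $\max|p_j|=1$ and right side tending to zero. The matrices $A_j^{\pm1}$ are uniformly bounded, so the distance from a maximizing index to both endpoints tends to infinity. Recenter at that index and pass to a diagonal limit. We obtain a full orbit $(x_j)_{j\in\mathbb Z}$ in $X$ and a bounded sequence with $|p_0|=1$ and $p_j=e^{-\eta}A_j^\top p_{j+1}$. For all $v$ and $j$,
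$$\langle p_0,v\rangle=e^{-\eta j}\langle p_j,dF^j_{x_0}v\rangle .$$

The point $x_0$ lies on the stable manifold of one nonwandering orbit and on the unstable manifold of a possibly different one. If $v$ is tangent to the former, then $dF^jv$ is bounded as $j\to+\infty$, so $\langle p_0,v\rangle=0$. This includes $v=f(x_0)$. If $v$ is tangent to the strong unstable manifold, then $|dF^jv|\le Ce^{-\chi|j|}$ as $j\to-\infty$, and again $\langle p_0,v\rangle=0$. These vectors span $\mathbb R^M$ by (S), a contradiction. $\square$

To prove Lemma 3.3, write
$$\Phi_j=e^{-\eta j}dF^j_x,\qquad \Phi_j'=e^{-\eta j}dF^j_{F^tx},$$
$$G=G^\eta_t(x),\qquad G'=G_k^\eta(F^tx),\qquad P=\Phi_tG^{-1}\Phi_t^\top.$$
Since $G^\eta_{t+k}(x)=G+\Phi_t^\top G'\Phi_t$,
$$\det G^\eta_{t+k}(x)=\det G\,\det G'\,\det(P+G'^{-1}). \tag{4}$$
The last matrix is the sum of the damped CRLBs for $F^tx$ from the past and from the future. We show that it is uniformly positive definite.

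Given $p\in\mathbb R^M$, set
$$r_j=-\Phi_jG^{-1}\Phi_t^\top p\quad(0\le j<t),\qquad r_{t+j}=\Phi'_jG'^{-1}p\quad(0\le j<k).$$
Then $\sum|r_j|^2=p^\top(P+G'^{-1})p$. Solve $p_j=r_j+e^{-\eta}A_j^\top p_{j+1}$ backwards from $p_{t+k}=0$. This gives
$$p_t=\sum_{j<k}\Phi_j'^\top r_{t+j}=p,\qquad p_0=\sum_{j<t}\Phi_j^\top r_j+\Phi_t^\top p=0.$$
Lemma B.1 yields $P+G'^{-1}\succeq C_\eta^{-2}I$. Substitute this into (4). $\square$

### B.4 Proofs of Lemma 3.4 and Corollary 3.5

Each $\ell_t$ is continuous, since $d^2\varphi^t$ is bounded. Also $1\le\ell_t\le e^{Lt}$ and $\ell_{t+k}\le\ell_t\cdot(\ell_k\circ\varphi^t)$. The cutoff gives
$$|\varphi^t(x+z)-\varphi^t(x)|\le|z|+C. \tag{5}$$
On compact subsets of the basin of a limit cycle, $d\varphi^t$ is bounded uniformly in $t\ge0$. Using this for small $z$ and (5) for other $z$ shows that $\ell$ is bounded on such sets.

*For unstable $\nu$, $\lim_k k^{-1}\int\log\ell_k\,d\nu\le\lambda_1(\nu)$.*

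Fix $m$, and choose $\delta_m$ so that $|F^m(x+z)-F^mx|\le(1+\|dF^m_x\|)|z|$ whenever $|z|\le\delta_m$. Let $Q=\prod_{i<k}(1+\|dF^m_{F^{im}x}\|)$. If $Q|z|\le\delta_m$, induction gives $|F^{km}(x+z)-F^{km}x|\le Q|z|$. Otherwise (5) gives the bound $C_mQ|z|$. Thus the limit is at most $m^{-1}\int\log(1+\|dF^m\|)\,d\nu$, which tends to $\lambda_1(\nu)$. $\blacksquare$

Choose $0<\eta<\chi$ with $(M+2)\eta\le\epsilon$, and take $\delta$ from (2). Let $V\ge0$ be continuous, zero outside $N$, and equal to $\beta$ on the limit cycles. By Lemma 3.3, the functions
$$w_k=\frac{\ell_k^s}{c_\eta J_k^\eta}\exp\Big(-\sum_{j<k}V\circ F^j\Big)$$
satisfy the hypotheses of (A3).

*The right side of (A3) is at most $-\beta+M\eta$.*

A measure on a limit cycle contributes at most $-\beta$, because its entropy is zero, $\ell$ is bounded there, and $J_k^\eta\ge1$. For unstable $\nu$, the inequality $G_k^0\succeq I+[dF^{k-1}]^\top[dF^{k-1}]$, valid for $k\ge2$, shows that $J_k$ has growth rate at least $\Lambda(\nu)$. Since
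$$J_k^\eta\le J_k\le e^{M\eta k}J_k^\eta,$$
the contribution of $\nu$ is at most $-\kappa+s\lambda_1+M\eta\le-\beta+M\eta$. $\blacksquare$

Select $q_1,q_2,\dots$ successively, with $q_i$ maximizing $w_k$ on the compact set $X\setminus\bigcup_{l<i}B_k(q_l,\delta)$. Let $Q_i$ be the part of that set lying in $B_k(q_i,\delta)$. The points are $(k,\delta)$-separated, so the process ends. The $Q_i$ partition $X$, and $w_k\le w_k(q_i)$ on $Q_i$. By (A3),
$$\sum_iw_k(q_i)\le Ce^{(-\beta+(M+1)\eta)k}.$$

For $x\in S_{t+k}$ the terms involving $V$ vanish, and Lemma 3.3 gives
$$J_t(x)\,\ell_k(F^tx)^s\le e^{M\eta t}J_{t+k}(x)\,w_k(F^tx).$$
Each nonempty set $B_t(p,\delta)\cap F^{-t}Q_i$ lies in a Bowen ball of length $t+k$ and radius $2\delta$. Integrate over it using (2), then sum over $i$. This proves Lemma 3.4. $\square$

For Corollary 3.5, (A2) and $\lambda_1\le L$ give $\alpha>0$. Apply Lemma 3.4 with $t=1$ and $\epsilon=\beta/2$, covering $X$ by finitely many balls. Since $J_1=1$ and $\ell_{k+1}\le e^L\ell_k\circ F$,
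$$\int_{S_{k+1}}\ell_{k+1}^s\le Ce^{-\beta k/2}.$$
Taking $s=0$ gives the volume bound, so almost every orbit enters $N$.

If $m$ is the first integer time at which the orbit of $x$ is in $N$, then $\ell(x)\le C\max_{j\le m}\ell_j(x)$, and $x\in S_j$ for all $j\le m$. Hence $\ell^s\le C\sum_j\ell_j^s\mathbf 1_{S_j}$ almost everywhere on $X$, and this sum is integrable. $\square$

### B.5 Proof of Theorem 3.6

**Upper bound.** For $0<s<\alpha$ with $s\le2$, Lemma 4.1 and Corollary 3.5 give $\tilde R_n^{\sup}\le Cv_n^{s/2}$. A limit cycle exists, since almost every orbit enters $N$. If $\alpha>2$, including the case of an empty infimum in (1), then $s=2$ and $T=0$ would contradict Theorem 3.2. Thus $\alpha\le2$. Letting $s\uparrow\alpha$ proves the upper bound. The same argument applies to each $f_a$.

**Lower bound.** Fix an unstable $\nu$, and write $\lambda=\lambda_1(\nu)$, $\Lambda=\Lambda(\nu)$ and $\kappa=\kappa(\nu)$. Let $\beta=\chi\min(1,\alpha)$ and $0<\epsilon<\min(\chi,\beta/2)$. The integer $t$ is large, and $r=e^{-\epsilon t}$. Constants in $O(\epsilon)$ do not depend on $\epsilon$.

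*Step 1. There are at least $e^{(h(\nu)-\epsilon)t}$ disjoint balls $B_t(p,2r)$, with $p\in\operatorname{supp}\nu$, on which, uniformly,*
$$\|\wedge^idF^l_{F^jx}\|=e^{l(\lambda_1+\dots+\lambda_i)+o(t)}\quad(0\le j\le j+l\le t),\qquad J_t(x)\le e^{\Lambda t+o(t)}. \tag{6}$$

At a typical $p$, transport an Oseledets basis. The lengths of its vectors at time $j$ are $e^{j\lambda_i+o(j)}$. Comparing with the determinant shows that the normalized basis has condition number $e^{o(j)}$. The derivative is diagonal in these bases, which proves the first estimate at $x=p$. By Egorov's theorem it is uniform on a set of measure above $1/2$. Choose the centers in that set by (A5). The balls are disjoint because $r\to0$.

Normalize each factor $\wedge^idF$ by $e^{-(\lambda_1+\dots+\lambda_i)}$. Along the orbit of $p$, all consecutive products up to time $t$ have norms in $[D^{-1},D]$, with $D=e^{o(t)}$. Moving from $p$ to $x\in B_t(p,2r)$ changes each factor by at most $Cr$. Expanding a product shows that it changes by at most
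$$D\sum_{q\ge1}(CtrD)^q=o(D^{-1}).$$
This proves the first estimate throughout the ball.

By Cauchy–Binet, $J_t^2$ is a sum of at most $(Mt)^M$ squared minors. Each minor uses one row from each of $dF^{j_1}_x,\dots,dF^{j_M}_x$, where $0=j_0\le j_1\le\dots\le j_M<t$. Factoring out the common derivatives successively bounds its modulus by
$$\prod_{i=1}^M\big\|\wedge^{M-i+1}dF^{j_i-j_{i-1}}_{F^{j_{i-1}}x}\big\|\le e^{\Lambda t+o(t)}.\qquad\blacksquare$$

*Step 2. Each ball satisfies $\int_{B_t(p,2r)}J_t\ge cr^M$.*

Orbit segments form the zero set of
$$\mathcal F(z_0,\dots,z_{t-1})=(z_j-F(z_{j-1}))_{j=1}^{t-1}.$$
In the coordinate $z_0$, the area element of this $M$-dimensional manifold is $J_t$. The derivative $d\mathcal F$ is Lipschitz in Euclidean norm, uniformly in $t$.

Let $\mathbf p$ be the orbit segment of $p$, and let $\mathcal D=d\mathcal F_{\mathbf p}$. Then $(\mathcal D^\top q)_j=q_j-A_j^\top q_{j+1}$, with $q_0=q_t=0$. Apply Lemma B.1 to $e^{\eta j}q_j$ with $\eta=\epsilon/2$. It shows that $\mathcal D$ is onto, with pseudoinverse satisfying $\|\mathcal D^+\|\le C\sqrt t\,e^{\epsilon t/2}$. In particular $r\|\mathcal D^+\|\to0$.

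For $v\in\ker\mathcal D$ with $|v|\le r$, the map
$$w\mapsto-\mathcal D^+\big[\mathcal F(\mathbf p+v+w)-\mathcal D(v+w)\big]$$
is therefore a contraction of the closed $r$-ball in $(\ker\mathcal D)^\perp$. Its fixed point satisfies $\mathcal F(\mathbf p+v+w)=0$ and $|v+w|<2r$. Thus the orbit segments starting in $B_t(p,2r)$ project orthogonally onto a set containing an $M$-dimensional ball of radius $r$. Projection does not increase area. $\blacksquare$

*Step 3. A set $Z_t$ of volume at least $e^{-(\kappa+O(\epsilon))t}$, contained in these balls, enters $N$ shortly after time $t$.*

Put $k=\lceil2(M+2)\epsilon t/\beta\rceil$. By Lemma 3.4 with $s=0$,
$$\int_{B_t(p,2r)\cap S_{t+k}}J_t\le Ce^{-(M+1)\epsilon t}=o(r^M).$$
Let $Z_t$ be the union of the balls with $S_{t+k}$ removed. Step 2, the bound on $J_t$ in (6), and the number of balls give the stated volume. For large $t$, $Z_t$ lies in a fixed compact subset of $O$. $\blacksquare$

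For $x\in Z_t$, let $m=m(x)$ be the last integer with $F^mx\notin N$. The orbit stays near $\operatorname{supp}\nu$ through time $t$, so $t\le m<t+k$. Moreover, $F^mx$ lies in the compact set $\mathcal C=\bigcup_{0\le s\le1}\varphi^{-s}(\partial N)$.

By (6) and $\|dF^{\pm1}\|\le e^L$, there is $K>0$, independent of $\epsilon$, such that $H=e^{K\epsilon t}$ satisfies
$$e^{\lambda(m-t)}\le H,\qquad \|dF^m_x\|\ge e^{\lambda t}/H,\qquad \|dF^l_{F^jx}\|\le He^{\lambda l}\quad(j+l\le m). \tag{7}$$
Set $\sigma_t=H^{-8}e^{-\lambda t}$.

*Step 4. For every $x\in Z_t$, some coordinate vector $e_i$ satisfies $d_{\sup}(x,x+\sigma_te_i)\ge cH^{-9}$.*

Choose the first $i$ maximizing $|dF^m_xe_i|$. Put $z=\sigma_te_i$, $v=dF^m_xz$ and $\Delta_j=F^j(x+z)-F^jx$. Then $\Delta_{j+1}=dF_{F^jx}\Delta_j+O(|\Delta_j|^2)$. If $|\Delta_q|\le2He^{\lambda q}\sigma_t$ for all $q<j\le m$, then (7) gives
$$|\Delta_j-dF^j_xz|\le C\sum_{q<j}He^{\lambda(j-1-q)}H^2e^{2\lambda q}\sigma_t^2\le CH^3e^{2\lambda j}\sigma_t^2 .$$
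Since $e^{\lambda m}\sigma_t\le H^{-7}$, this is at most $He^{\lambda j}\sigma_t$ for large $t$, and the induction continues to $j=m$. We obtain
$$|v|\ge cH^{-9},\qquad |\Delta_m-v|\le CH^{-11},\qquad |\Delta_m|\le2H^{-6}. \tag{8}$$
In particular $|\Delta_m|\ge cH^{-9}$. $\blacksquare$

*Step 5. For almost every $a$ and all large $t$, these pairs have $d_{\rm av}\ge cH^{-10}$ under $f_a$, on at least half of $Z_t$ by volume.*

On the basin of a limit cycle, with the cycle removed, let $\iota(y)$ be the unique point where the orbit of $y$ meets $\partial N$. This map is smooth and flow-invariant, and $\ker d\iota=\mathbb Rf$. Under $f_a$, an orbit starting outside $N$ is delayed by exactly $\langle a,\iota\rangle$. Its asymptotic phase is therefore
$$\Theta_a=\theta-\omega\langle a,\iota\rangle .$$
This formula defines a smooth function near $\mathcal C$, and $\Theta_a\circ F=\Theta_a+\omega$. By (8), with derivatives evaluated at $F^mx$,
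$$\Theta_a(x+z)-\Theta_a(x)=d\theta(v)-\omega\langle a,d\iota(v)\rangle+O(H^{-11})\pmod{2\pi}, \tag{9}$$
and the right side tends to zero.

Because $d\theta(f)=\omega\ne0$, the map $(d\theta,d\iota)$ is injective. By compactness, $|d\theta(v)|+|d\iota(v)|\ge c|v|$ on $\mathcal C$.

Call $a$ *bad for $x$* if the affine function of $a$ in (9) has modulus at most $|v|/H$. Either its linear coefficient has size at least $c'|v|$, or its constant term dominates on the whole parameter ball. For large $t$, the bad set accordingly lies in a slab of width $C/H$ or is empty.

By Fubini's theorem and Markov's inequality, the parameters that are bad for more than half of $Z_t$ have volume at most $C/H$. This is summable in $t$. By Borel–Cantelli, almost every $a$ has this property for only finitely many $t$. When $a$ is not bad for $x$, (8) and (9) give a phase difference of at least $cH^{-10}$. The last assertion of Lemma 3.1 completes the step. $\blacksquare$

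Now choose the least $t$ with $\sigma_t\le e^{-LT}n^{-1/2}$, using the Lipschitz constant of the observed field. Then $t\to\infty$ and $t\le(1+o(1))\log n/(2\lambda)$.

Apply Lemma 3.1 to the pairs $(x,x+\sigma_te_i)$, with $x\in Z_t$ and $1\le i\le M$, weighted by a small constant multiple of Lebesgue measure. Steps 3–5 bound $R_n^{\sup}$ for $f$, and $R_n$ for almost every $f_a$, from below by
$$cH^{-20}|Z_t|\ge n^{-\kappa/(2\lambda)-O(\epsilon)-o(1)}.$$
Let $\epsilon\to0$ and $\kappa(\nu)/\lambda_1(\nu)\to\alpha$ along sequences. Only countably many null sets of parameters are discarded. $\square$

## C PROOFS FOR SECTIONS 4 AND 5

### C.1 Proofs of Lemma 4.1 and Corollary 4.2

We have $\|d\Psi-I\|\le e^{L\delta_0}-1\le1/2$, so $\Psi$ is a bijection with a $2$-Lipschitz inverse. Given $x_0$, the summands of $Z$ are independent and $\mathbb EZ=\Psi(x_\tau)$. A uniform unit vector satisfies
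$$\mathbb Eu_{(j)}^2=1/M,\qquad \mathbb E[u_{(j)}^2\langle u,x\rangle^2]\le3|x|^2/M^2.$$
Hence, for each coordinate,
$$\operatorname{Var}(Z_{(j)}\mid x_0)\le\frac M{n'}\Big(1+\frac3M\max_i|x_{\tau_i}|^2\Big). \tag{10}$$
Flowing back multiplies distances by at most $e^{LT}$, and the projection does not increase the error. Thus $\mathbb E[|\hat x_0-x_0|^2\mid x_0]\le Cv_n$. The worst-horizon loss is at most $\min(C,\ell(x_0)^2|\hat x_0-x_0|^2)$. Jensen's inequality proves Lemma 4.1.

For Corollary 4.2, take $\tau=T-\delta_0$ and forecast directly from the projection of $\Psi^{-1}(Z)$. This estimates $x_\tau$ with mean squared error at most $CT/n$. If $x_\tau\in N$, then $\ell(x_\tau)\le C$. By Corollary 3.5, the complementary event has probability at most $Ce^{-cT}\le C/n$, and the loss on it is bounded. $\square$

### C.2 Proof of Theorem 5.1

Classically, the planar Van der Pol system has a hyperbolic limit cycle whose basin is $\mathbb R^2\setminus\{0\}$. We apply the cutoff only to this planar field, and $L$, $\ell$ and $\psi$ refer to it. The other coordinates tend to zero and do not affect $d_{\rm av}$.

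The linearization $A$ at the origin has trace $\mu$ and determinant one. At $\mu=2$ it is a nontrivial Jordan block. Thus
$$\|e^{kA}\|\asymp\begin{cases}e^{\mu k/2},&\mu<2,\\(1+k)e^k,&\mu=2,\\ e^{k(\mu+\sqrt{\mu^2-4})/2},&\mu>2.\end{cases}$$
For fixed $c_0>0$ and all sufficiently small $\sigma$, summation gives
$$\sum_{k\ge0:\ \sigma\|e^{kA}\|\le c_0}e^{-\mu k}\sigma^2\|e^{kA}\|^2\ \asymp\ \sum_{k\ge0}e^{-\mu k}\min(1,\sigma^2\|e^{kA}\|^2)\ \asymp\ r_\mu(\sigma^{-2}). \tag{11}$$
Indeed, the first sum has order $\log(1/\sigma)$ terms. They are comparable to $\sigma^2$ in the first case, comparable to $\sigma^2(1+k)^2$ in the second, and grow geometrically in the third. The remaining tail of the second sum is comparable to the last of these terms.

Use (A6) to choose coordinates $\zeta$ in which the flow is $e^{tA}$. Take a small closed ellipse $D$ centered at the origin, with $e^{-tA}D\subset\operatorname{int}D$ for $t>0$, such that $3D$ lies in the chart and corresponds to a subset of $O$. The chart is bi-Lipschitz on $2D$. The shells
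$$D_k=e^{-kA}(D\setminus e^{-A}D),\qquad k\ge0,$$
partition $D\setminus\{0\}$ and have area $e^{-\mu k}|D_0|$.

**Upper bounds.** We claim that $\ell\le C\|e^{kA}\|$ on $D_k$. If $x\in D_k$ and $\|e^{kA}\||y-x|$ is sufficiently small, both orbits remain in $2D$ until time $k$. Their distance until then is at most $C\|e^{kA}\||y-x|$. For later times, use the boundedness of $\ell$ on $\overline{D_0}$. All other $y$ are covered by (5). Outside $D$, $\ell$ is bounded on the support of the prior.

Under the random policy, apply the planar estimator to the first two coordinates of $Z$, and forecast zero for the other coordinates. Since $|x_{\tau_i}|^2\le C+M$, (10) bounds the mean squared error of the planar initial state by $CM/n$. The argument of Lemma 4.1 and the second sum in (11) give $\tilde R_n\le Cr_\mu(n/M)$. Drawing directions only from the plane reduces the problem to $M=2$, and gives $R_n\le Cr_\mu(n)$.

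**Lower bounds.** In the linear chart, $\theta$ is $C^1$ away from zero and $d\theta_\zeta(A\zeta)=\omega$. For every $v\ne0$, the ray through $A^{-1}v$ meets the interior of $D_0$, and $d\theta(v)\ne0$ there. The quadratic form $\int_{D_0}|d\theta(v)|^2$ is therefore positive definite. Consequently, for some $c_0>0$,
$$\int_{D_0}|\psi(\zeta+v)-\psi(\zeta)|^2d\zeta\ge c|v|^2\qquad(|v|\le c_0).$$
If $\sigma\|e^{kA}\|\le c_0$, the identity $\psi(e^{kA}\zeta)=e^{\mathrm i\omega k}\psi(\zeta)$ and a change of variables give
$$\sum_{i=1}^2\int_{D_k}|\psi(\zeta+\sigma e_i)-\psi(\zeta)|^2d\zeta\ge ce^{-\mu k}\sigma^2\|e^{kA}\|^2. \tag{12}$$

Pair $\zeta\in D$ with $\zeta+\sigma e_i$ for $i=1,2$, and give both points the same remaining coordinates, drawn from their prior. A fixed small multiple of this measure has marginals at most $\Pi$. The paired states are within distance $C\sigma$, and their trajectories differ only in the plane.

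Lemma 3.1 therefore applies with $\sigma=cn^{-1/2}$ for arbitrary policies, and with $\sigma=c(M/n)^{1/2}$ for the random policy, where $c$ is independent of $M$. Summing (12) over $k$ and using the first sum in (11) proves both lower bounds. $\square$
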